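# How much robustness can derivatives certify? Sharp limits for smooth networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Peck et al. bound the robustness of a smooth fully-connected network using its first derivatives at the input and the row norms of its weight matrices. We determine how far such bounds can be improved given all derivatives of the output up to order $k$ and unlimited computation. For fixed depth and row norms, unrestricted widths and $k\to\infty$, we find a sharp threshold $S_k$. Networks with the same derivatives at a point agree up to $o(1)$ within distance $(1-\varepsilon)S_k$, but can differ by a constant at distance $(1+\varepsilon)S_k$.

For tanh, sigmoid, softplus and SiLU, $S_k\sim\frac2\pi\tau\log k$, where $\tau$ is obtained by propagating one number backwards through the layers. For GELU, $S_k$ has order $(\log k)^{3/2}$ with two hidden layers and $\log k\sqrt{\log\log k}$ with three. We find the exact constant at every depth above one. For tanh networks with row norms at most $s>1$, our result is uniform in the depth $L$. Certifying a fixed radius then requires order $k=\exp(\Theta(s^L))$, even for a constant classifier with a small fixed margin.

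## 1 Introduction

Small changes to an input can alter the decision of a neural network (Szegedy et al. [2014]). Since the smallest such change is hard to find, one often settles for a lower bound computed from a short summary of the network. For smooth fully-connected layers, Peck et al. [2017] give the bound

$$\|\boldsymbol r\|\ge\frac{\sqrt{\|\boldsymbol J(\boldsymbol x)\|^2+2M\sqrt n\,\kappa}-\|\boldsymbol J(\boldsymbol x)\|}{M\sqrt n}.\tag{1}$$

Here $\boldsymbol J$ is the Jacobian of the last hidden layer, $n$ is its width and $\kappa$ is the robustness of the output layer. The constant $M$ bounds second derivatives, and their Algorithm A.1 computes it from the largest $\ell_1$ row norm of each weight matrix.

One could try to improve Equation (1) by lowering $M$, by using more derivatives, or by replacing Taylor's theorem with a better extrapolation rule. We determine asymptotically what all three improvements achieve together. For tanh networks, Taylor's theorem certifies only a bounded radius as the order $k$ grows, even with the best remainder constant that the row norms allow. The optimal rule reaches further by a factor of $\frac2\pi\log k$. Beyond that radius, finite networks with the same norm bounds and exactly the same derivatives can make opposite decisions. Doubling the reach of the method therefore requires roughly squaring its order.

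Section 2 discusses earlier work, Section 3 defines the optimal certificate and Section 4 states the results. Proofs are given in the appendices.

## 2 Related work

Singla and Feizi [2020] and Entesari et al. [2024] develop curvature bounds and the resulting certificates. Entesari and Fazlyab [2026] arrange Taylor bounds into a hierarchy indexed by derivative order. Ding et al. [2026] prove factorial bounds on high derivatives of smooth networks. These works construct particular bounds, whereas we optimize over all bounds that use given information.

The closest formulation is that of Mohapatra et al. [2020]. They define the optimal certificate from local information for Gaussian-smoothed classifiers, and observe that infinitely many derivatives determine the classifier. Levine et al. [2020] find the maximal benefit of gradient information in that setting. We know of no earlier determination of the optimal radius, as a function of the order, for norm-bounded networks.

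For the class of *all* functions with given derivative bounds, the question is classical (Carleman [1926], Hirschman [1950], Bang [1953]). Nazarov et al. [2002] discuss this work, including the constant $2/\pi$. Matsaev and Sodin [2001] obtain sharp asymptotics at zeros of infinite order and relate them to weighted polynomial approximation. Logarithmic rates are also familiar from approximation with the weight $e^{-|x|}$ (Lubinsky [2007]) and from analytic continuation along a strip (Trefethen [2020]).

Our positive result uses Carleman's method. The classical counterexamples do not give our negative result, because they need not be networks with the prescribed norms. Our main contribution is to show that such networks already attain the classical threshold, and to evaluate this threshold at every depth. The proof also uses the standard duality of optimal recovery (Micchelli and Rivlin [1977]) and Wiener's local inversion argument.

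## 3 General framework

Fix a smooth activation $g$, a depth $L\ge1$ and numbers $s_1,\dots,s_L>0$. Let

$$\boldsymbol h_0(\boldsymbol x)=\boldsymbol x\in\mathbb R^d,\qquad \boldsymbol h_l=g(\boldsymbol V_l\boldsymbol h_{l-1}+\boldsymbol b_l),\qquad \max_i\sum_j|v_{l,i,j}|\le s_l .$$

Biases and finite widths are arbitrary. Let $\mathcal F_d$ consist of all functions $F=\boldsymbol w\cdot\boldsymbol h_L+b$ with $\|\boldsymbol w\|_1\le1$, and write $\mathcal F=\mathcal F_1$. We regard $F$ as a normalized difference of two logits. For $F(\boldsymbol x)>0$ and any fixed $\ell_p$ norm, put

$$\Delta_{\rm adv}(\boldsymbol x;F)=\inf\{\|\boldsymbol r\|\mid F(\boldsymbol x+\boldsymbol r)<0\}.$$

A certificate of order $k$ knows $g,s_1,\dots,s_L$ and the derivatives of $F$ at $\boldsymbol x$ up to order $k$. It must be valid for every network consistent with these data. The best such certificate is therefore

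$$\rho_k(\boldsymbol x;F)=\inf\{\Delta_{\rm adv}(\boldsymbol x;\tilde F)\mid \tilde F\in\mathcal F_d,\ \partial^\alpha\tilde F(\boldsymbol x)=\partial^\alpha F(\boldsymbol x)\text{ for }|\alpha|\le k\}.$$

We write $R_k(\gamma)$ for its value on the constant classifier $F\equiv\gamma$, whose true robustness is infinite.

The class $\mathcal F_d$ is closed under negation and addition of constants. It is convex, since networks can be placed side by side. If $F\in\mathcal F_d$ and $\|\boldsymbol v\|\le1$, then $t\mapsto F(\boldsymbol x+t\boldsymbol v)$ lies in $\mathcal F$. In particular, $\mathcal F$ is closed under the substitutions $t\mapsto a+\lambda t$ with $|\lambda|\le1$.

Call $G$ *$k$-flat* if $G(0)=\dots=G^{(k)}(0)=0$, and define

$$E_k(t)=\sup\{G(t)\mid G\in\mathcal F\text{ is $k$-flat}\},\qquad \Gamma=\sup\Big\{\int_{\mathbb R} u'\ \Big|\ u\in\mathcal F,\ u'\in L^1\Big\}.$$

The function $E_k$ is even and nondecreasing in $|t|$. It measures how large a change can be hidden from the certificate. The number $\Gamma$ is the height of the largest step available in the class. For tanh and sigmoid it is the largest oscillation of any member of $\mathcal F$, and for softplus, SiLU and GELU it is infinite (Lemma B.4).

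Finally, for $j\ge1$ let

$$M_j=\sup_{G\in\mathcal F}\|G^{(j)}\|_\infty,\qquad \tau_j=(j!/M_j)^{1/j}.$$

Taylor's theorem with the optimal constant $M_{k+1}$ certifies the radius $\gamma^{1/(k+1)}\tau_{k+1}$ for $F\equiv\gamma$. We need these radii to vary slowly.

**Assumption 3.1.** All $M_j$ are finite and $\tau_j\sim Y(j)$, where $Y:[1,\infty)\to(0,\infty)$ is such that $Y(t)$ and $t/Y(t)$ are nondecreasing and $Y(2t)/Y(t)\to1$.

## 4 Limits on certified robustness

### 4.1 General activations

Put

$$S_k=\frac2\pi\sum_{j=1}^k\frac{Y(j)}j .$$

**Theorem 4.1.** *Under Assumption 3.1, for every $\varepsilon\in(0,1)$,*

$$\lim_{k\to\infty}E_k\big((1-\varepsilon)S_k\big)=0,\qquad \liminf_{k\to\infty}E_k\big((1+\varepsilon)S_k\big)\ge\Gamma .$$

**Corollary 4.2.** *Under Assumption 3.1, fix $\varepsilon\in(0,1)$, $\vartheta\in(0,1]$ and $\gamma>0$. For all sufficiently large $k$, the following statements hold simultaneously for all $d$, $F\in\mathcal F_d$ and $\boldsymbol x$ with $F(\boldsymbol x)>0$.*

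1. *If $F\ge\gamma$ within distance $r$ of $\boldsymbol x$, then $\rho_k(\boldsymbol x;F)\ge\min\{r,(1-\varepsilon)S_k\}$.*
2. *If $\|\boldsymbol w\|_1\le1-\vartheta$ and $F(\boldsymbol x+t\boldsymbol e_1)\le\gamma<\vartheta\Gamma$ for all $t\ge0$, then $\rho_k(\boldsymbol x;F)\le(1+\varepsilon)S_k$.*

*In particular, $R_k(\gamma)\sim S_k$ whenever $0<\gamma<\Gamma$.*

*Proof.* Suppose $\tilde F$ agrees with $F$ to order $k$ at $\boldsymbol x$. Along each unit direction, $(\tilde F-F)/2$ is a $k$-flat member of $\mathcal F$. Hence $|\tilde F-F|\le2E_k((1-\varepsilon)S_k)<\gamma$ within distance $(1-\varepsilon)S_k$, which gives Item 1.

For Item 2, choose a $k$-flat $G\in\mathcal F$ with $G((1+\varepsilon)S_k)>\gamma/\vartheta$, and take $\tilde F(\boldsymbol x')=F(\boldsymbol x')-\vartheta G(x_1'-x_1)$. □

Since $\tau_k=o(S_k)$, the optimal certificate exceeds the Taylor certificate by an unbounded factor. Lemma A.1 shows that it suffices to reweight the terms of the Taylor polynomial, with weights that do not depend on $F$ or $\boldsymbol x$.

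We now verify Assumption 3.1 for the usual smooth activations. Each is holomorphic in a strip $|\operatorname{Im}z|<\omega\le\infty$, with $g'$ bounded on every narrower strip. For $0\le y<\omega$, define

$$I(y)=\sup_{x\in\mathbb R}|\operatorname{Im}g(x+iy)|.$$

### 4.2 Activations with complex singularities

For tanh we have $\omega=\pi/2$. For sigmoid, softplus and SiLU we have $\omega=\pi$. Propagate a number backwards through the layers by

$$\kappa_{L+1}=\infty,\qquad \kappa_l=\frac1{s_l}\sup\{y\in[0,\omega)\mid I(y)<\kappa_{l+1}\},\qquad \tau=\kappa_1.\tag{2}$$

In three of the four cases this step has a simple closed form:

| Activation | $I(y)$ | $s_l\kappa_l$ |
|---|---|---|
| tanh | $\tan y$ | $\arctan\kappa_{l+1}$ |
| sigmoid | $\frac12\tan(y/2)$ | $2\arctan(2\kappa_{l+1})$ |
| softplus | $y$ | $\min\{\pi,\kappa_{l+1}\}$ |

**Theorem 4.3.** *For tanh, sigmoid, softplus and SiLU, Assumption 3.1 holds with $Y\equiv\tau$. Hence, for $0<\gamma<\Gamma$,*

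$$R_k(\gamma)\sim\frac2\pi\,\tau\log k .$$

### 4.3 GELU

The GELU activation is $g(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. Write $\log^{(m)}$ for the $m$-fold iterated logarithm.

**Theorem 4.4.** *For GELU and $L\ge2$, Assumption 3.1 holds with $Y(t)\sim s_1^{-1}\sqrt{\log^{(L-1)}t}$. Hence, for every $\gamma>0$,*

$$R_k(\gamma)\sim\begin{cases}\dfrac4{3\pi s_1}(\log k)^{3/2}&\text{if }L=2,\\[2mm] \dfrac2{\pi s_1}\log k\,\sqrt{\log^{(L-1)}k}&\text{if }L\ge3.\end{cases}$$

For $L=1$, Equation (10) below with $y=\sqrt j/s_1$ shows that Taylor's theorem already gives $R_k(\gamma)=\Omega(\sqrt k)$. A second hidden layer thus reduces the reach from polynomial to polylogarithmic, and each further layer reduces its order again.

### 4.4 Deep tanh networks

The preceding limits are taken at fixed depth. For tanh, the depth may grow as well.

**Theorem 4.5.** *Let $g=\tanh$ and $s_1=\dots=s_L=s>1$. Let $x_*$ be the positive solution of $x=\tanh(sx)$, and fix $0<\gamma<2x_*$. Then*

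$$\frac{R_k(\gamma)}{\tau\log k}\to\frac2\pi\quad\text{as }k\to\infty,\text{ uniformly in }L .$$

*Moreover, $s^L\tau\to c_s>0$ as $L\to\infty$. For fixed $r>0$, the least $k$ with $R_k(\gamma)\ge r$ therefore satisfies*

$$k=\exp\left(\Big(\frac{\pi r}{2c_s}+o(1)\Big)s^L\right)\qquad(L\to\infty).$$

Equation (1) reads derivatives of $\boldsymbol h_L$ rather than of $F$. The obstruction survives this extra information at the cost of one layer. Indeed, suppose networks $F_0,\tilde F_0$ of depth $L-1$ agree to order $k$. Then so do the one-neuron layers $\tanh(sF_0)$ and $\tanh(s\tilde F_0)$, and these have the signs of $F_0$ and $\tilde F_0$. The required order thus remains doubly exponential when all derivatives of $\boldsymbol h_L$ up to order $k$ and the whole output layer are known.

## 5 Conclusion and future work

We have found, with its leading constant, the radius that derivatives at one point and row norms can certify for the common smooth activations. The negative results concern this information only. They do not apply to verifiers that read individual hidden weights, use a bound on the widths or subdivide the input region. The positive results make no claim about running time. It would be useful to know which further inexpensive statistics of the weights overcome the logarithmic limit.

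## A Proofs of the bounds

Write $\mu_j=j/Y(j)$ and $S=S_k=\frac2\pi\sum_{j\le k}1/\mu_j$. Constants $C,c>0$ may change between lines but never depend on $k$.

Assumption 3.1 implies $Y(at)\sim Y(t)$ for fixed $a>0$, and $Y(t)=t^{o(1)}$. Consequently,

$$\mu_j\uparrow\infty,\qquad \mu_j=O(j),\qquad M_j=(\mu_j/e)^je^{o(j)},\qquad \log k=O(S),\qquad k/\mu_k=o(S).\tag{3}$$

The last relation holds because $\sum_{k/m<j\le k}Y(j)/j\sim Y(k)\log m$ for every fixed $m>1$.

### A.1 Below the threshold

*Proof of the first limit in Theorem 4.1.* Fix $\theta>1$ and $y>0$, and put $m_j=\theta\mu_j$. Since $Y$ is nondecreasing,

$$M_j\le C\theta^jj!/Y(j)^j\le Cm_1\cdots m_j.$$

Let $G\in\mathcal F$ be $k$-flat. Integration by parts gives

$$\Lambda(z):=\int_0^\infty G''(t)e^{-zt}\,dt=z^{2-j}\int_0^\infty G^{(j)}(t)e^{-zt}\,dt\qquad(2\le j\le k).$$

Thus $\Lambda$ is bounded on $\operatorname{Re}z\ge1$. Minimizing over $j$ yields

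$$\log|\Lambda(1+i\xi)|\le C-\sum_{j=3}^k\log^+(|\xi|/m_j).$$

Apply Poisson's inequality (Lemma B.1). The Poisson kernel at a given height assigns the most mass to a symmetric interval when it is centered at zero. Hence the Poisson integral of each function $\log^+(|\cdot|/m_j)$ is smallest there. Uniformly in $\xi$, we obtain

$$\begin{aligned}\log|\Lambda(1+y+i\xi)|&\le C-\sum_{j=3}^k\frac2\pi\int_{m_j}^\infty\frac{y\log(\zeta/m_j)}{y^2+\zeta^2}\,d\zeta\\ &\le C-\frac{2y}\pi\sum_{j=3}^k\frac1{m_j(1+y^2/m_j^2)}=-\Big(\frac y\theta-o(1)\Big)S.\end{aligned}$$

The Laplace transform of $G$ is $\Lambda(z)/z^2$. Inverting it along $\operatorname{Re}z=1+y$ gives

$$|G((1-\varepsilon)S)|\le\exp\Big(\big((1+y)(1-\varepsilon)-y/\theta+o(1)\big)S\Big).$$

For $\theta$ close to $1$ and $y$ large, this tends to zero uniformly in $G$. □

### A.2 Above the threshold

If all flat networks were small at distance $R$, some differential operator would approximate translation by $R$ on the whole class. We show that the symbol of this operator grows locally like a function of exponential type $S$. Such an operator cannot move a step much further than $S$.

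Write $D=-i\,d/dt$ and $\hat v(\xi)=\int v(t)e^{-it\xi}dt$. The *spectrum* of $v$ is the support of the distribution $\hat v$.

**Lemma A.1.** *If $E_k(R)\le\gamma$, there is a polynomial $P$ of degree at most $k$ such that*

$$|G(t+\lambda R)-P(\lambda D)G(t)|\le\gamma\qquad(G\in\mathcal F,\ t\in\mathbb R,\ -1\le\lambda\le1).\tag{4}$$

*Proof.* Equip the span of $\{G\in\mathcal F\mid G(0)=0\}$ with the Minkowski seminorm of this convex symmetric set. On the subspace of $k$-flat functions, $G\mapsto G(R)$ has norm at most $\gamma$. By the Hahn–Banach theorem, it has an extension to the span with the same bound.

The difference between evaluation at $R$ and this extension vanishes on $k$-flat functions. It therefore has the form $\sum_{j=1}^kc_jG^{(j)}(0)$, so that

$$\Big|G(R)-G(0)-\sum_{j=1}^kc_jG^{(j)}(0)\Big|\le\gamma\qquad(G\in\mathcal F).$$

Apply this to $t'\mapsto G(t+\lambda t')$ and set $P(z)=1+\sum_jc_j(iz)^j$. □

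Fix a real even Schwartz function $\psi$ such that $\hat\psi$ is supported in $[-1,1]$ and $\sum_{n\in\mathbb Z}\hat\psi(\xi-n)=1$. The function $\psi_{\eta,\delta}(t)=\delta e^{i\eta t}\psi(\delta t)$ has Fourier transform $\hat\psi((\xi-\eta)/\delta)$ and $L^1$ norm $\|\psi\|_1$.

**Lemma A.2.** *Fix $\alpha\in(0,1/4)$. For every sufficiently large $j$, there are $G\in\mathcal F$ and an integer $n$ such that*

$$|n-\mu_j|\le\alpha\mu_j+1,\qquad e^{-(1+2\alpha)j}\le\|\psi_{n,1}*G\|_\infty<\infty .$$

*Proof.* Choose $G$ with $\|G^{(j)}\|_\infty\ge M_j/2$, and let $v_n=\psi_{n,1}*G$. Then $\|v_n^{(m)}\|_\infty\le CM_m$ for all $m\ge1$.

Put $a=\lfloor(1-\alpha)j\rfloor$ and $b=\lceil(1+\alpha)j\rceil$, so that $\mu_a\sim(1-\alpha)\mu_j$ and $\mu_b\sim(1+\alpha)\mu_j$. Bernstein's inequality (Lemma B.1) and Equation (3) give

$$\sum_{|n|+1\le(1-\alpha)\mu_j}\|v_n^{(j)}\|_\infty\le C\mu_j\big((1-\alpha)\mu_j\big)^{j-a}M_a=M_j\big((1-\alpha)e^{\alpha}\big)^je^{o(j)},$$

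$$\sum_{|n|-1\ge(1+\alpha)\mu_j}\|v_n^{(j)}\|_\infty\le C\big((1+\alpha)\mu_j\big)^{j-b+1}M_b=M_j\big((1+\alpha)e^{-\alpha}\big)^je^{o(j)}.$$

Both sums are $o(M_j)$. The series $\sum_nv_n^{(j)}$ converges uniformly, and its sum is $G^{(j)}$ because this holds for tempered distributions. Thus one of the remaining $O(\mu_j)$ indices satisfies $\|v_n^{(j)}\|_\infty\ge cM_j/\mu_j$. Since $v_{-n}=\overline{v_n}$, we may take $n>0$.

This $v_n$ is bounded, because $G$ is Lipschitz and $\int\psi_{n,1}=0$. Bernstein's inequality now gives

$$\|v_n\|_\infty\ge\frac{cM_j}{\mu_j((1+\alpha)\mu_j+2)^j}=\big(e(1+\alpha)\big)^{-j}e^{o(j)}\ge e^{-(1+2\alpha)j}.\qquad\square$$

**Lemma A.3.** *Fix $\gamma>0$ and $\alpha\in(0,1/4)$, and put $\nu_j=(1-2\alpha)\mu_j$. There are $C$ and $j_0$, with $\nu_{j_0}\ge1$, for which the following holds. If $P$ satisfies Equation (4), $j\ge j_0$ and $0<\delta\le1$, then for some $\eta\in[\nu_j,2\mu_j]$,*

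$$|P(\xi)|\le\frac C\delta e^{(1+2\alpha)j}+\sum_{m\ge1}\frac{\delta^m}{m!}|P^{(m)}(\xi)|\qquad(-\eta\le\xi\le\eta).\tag{5}$$

*Proof.* Take $v_n=\psi_{n,1}*G$ from Lemma A.2. The decomposition $v_n=\sum_m\psi_{m\delta,\delta}*v_n$ has at most $5/\delta$ nonzero terms. One of them, say $v=\psi_{\eta,\delta}*v_n$ with $|\eta-n|\le2$, satisfies

$$\|v\|_\infty\ge\tfrac\delta5e^{-(1+2\alpha)j}.$$

For large $j$ we have $\eta\in[\nu_j,2\mu_j]$. Convolving Equation (4) with the two kernels gives

$$\|P(\lambda D)v\|_\infty\le\|v\|_\infty+\gamma\|\psi\|_1^2.$$

For $\lambda=\xi/\eta$, Taylor expansion of $P$ gives

$$P(\lambda D)v=P(\xi)v+\sum_{m\ge1}\frac{\lambda^mP^{(m)}(\xi)}{m!}(D-\eta)^mv .$$

Use $\|(D-\eta)^mv\|_\infty\le\delta^m\|v\|_\infty$ and divide by $\|v\|_\infty$. □

**Lemma A.4.** *Fix $\gamma>0$. Along a sequence $k\to\infty$, let $P=P_k$ have degree at most $k$ and satisfy Equation (4), with $R$ allowed to depend on $k$. Then*

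1. *$\log|P(z)|\le CS(1+|z|)$ for all $z\in\mathbb C$;*
2. *$\log|P(z)|\le(|\operatorname{Im}z|+o(1))S$, uniformly on each bounded set.*

*Proof.* First take $\delta=1/(4k^2)$ in Equation (5). By Markov's inequality, the sum is at most $(e^{1/4}-1)\max_{[-\eta,\eta]}|P|$. It can therefore be absorbed, which gives

$$\max_{[-\nu_j,\nu_j]}|P|\le Ck^2e^{(1+2\alpha)j}\qquad(j\ge j_0).\tag{6}$$

Let $a_k(B)=\max_{[-B,B]}\log^+|P|$, and fix $J\ge j_0$. We use Equation (6) up to $\nu_k$ and Chebyshev's inequality beyond it. For real $\xi$ and $k\ge J$, this gives

$$\begin{aligned}\log|P(\xi)|\le{}&a_k(\nu_J)+\big(\log(Ck^2)+2J\big)\mathbf 1_{|\xi|>\nu_J}\\ &+(1+2\alpha)\sum_{j=J}^k\mathbf 1_{|\xi|>\nu_j}+k\log^+\frac{2|\xi|}{\nu_k}.\end{aligned}\tag{7}$$

The Poisson integral of $\mathbf 1_{|\xi|>\nu}$ at $z$ is at most

$$\frac{2|\operatorname{Im}z|}{\pi(\nu-|z|)}\quad\text{if }|z|<\nu,$$

and it is at most $2|z|/\nu$ for every $z$. The Poisson integral of $\log^+(2|\xi|/\nu_k)$ is at most $2|z|/\nu_k$, by comparison with $\log|1\mp2iz/\nu_k|$. Poisson's inequality applied to Equation (7) with $J=j_0$ now gives Item 1, using Equations (3) and (6).

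Next fix $B$, and take $J$ so large that $\nu_J\ge B/\alpha$. For $|z|\le B$, the same estimates give

$$\log|P(z)|\le a_k(\nu_J)+\left(\frac{1+2\alpha}{(1-\alpha)(1-2\alpha)}+\frac C{\nu_J}\right)|\operatorname{Im}z|\,S+o(S),$$

where $C$ does not depend on $J$. Define

$$\beta=\sup_{B>0}\ \limsup_k\frac{a_k(B)}S.$$

This is finite, since Equation (6) gives $\beta\le\limsup_k2(\log k)/S$. Letting $J\to\infty$ and then $\alpha\to0$, we obtain

$$\log|P(z)|\le(\beta+|\operatorname{Im}z|+o(1))S\quad\text{uniformly on bounded sets.}\tag{8}$$

It remains to show that $\beta=0$. Suppose $\beta>0$, and fix $\alpha$ and $j\ge j_0$. Cauchy's estimate on discs of radius $\beta/4$ gives

$$\frac{|P^{(m)}(\xi)|}{m!}\le(4/\beta)^me^{(5\beta/4+o(1))S}\qquad(|\xi|\le2\mu_j).$$

Apply Equation (5) again, now with $\delta=e^{-\beta S/2}$. It yields $a_k(\nu_j)\le(3\beta/4+o(1))S$. Since $j$ is arbitrary, $\beta\le3\beta/4$, a contradiction. Equation (8) is therefore Item 2. □

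*Proof of the second limit in Theorem 4.1.* Suppose it fails. Then, for some $\varepsilon>0$ and $0<\gamma<\Gamma$, we have $E_k(R)\le\gamma$ with $R=(1+2\varepsilon)S$ along a sequence $k\to\infty$. Take $P$ from Lemma A.1.

Choose $u\in\mathcal F$ with $u'\in L^1$, $u(-\infty)=0$ and $\Gamma_0:=\int u'>\gamma$. Choose $\theta\in(0,1)$ with $\gamma<(1-\theta)\Gamma_0$. We first combine translates of $u$ to approximate the Gaussian step $H(t)=\Phi(t/\sqrt S)$.

Let $\chi$ be a Schwartz function with $\hat\chi=1$ on $[-1,1]$. Put

$$\chi_a(t)=a\chi(at),\qquad v=u'/\Gamma_0,\qquad q=\chi_a-v*\chi_a.$$

Since $\int v=1$, we may fix $a>0$ so small that

$$\|q\|_1\le\int|v(t)|\,\|\chi-\chi(\cdot-at)\|_1\,dt\le\theta.$$

Define $K=\sum_{n\ge0}q^{*n}*H'$ and $U=K*u/\Gamma_0$. Then $\|K\|_1\le1/(1-\theta)$, so Equation (4) implies

$$|U(t+R)-P(D)U(t)|\le\frac\gamma{(1-\theta)\Gamma_0}<1.\tag{9}$$

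On $[-a,a]$ we have $1-\hat q=\hat v$. Therefore

$$U(t)-H(t)=\frac1{2\pi}\int_{|\xi|>a}\left(\frac{\hat v(\xi)}{1-\hat q(\xi)}-1\right)\frac{e^{-S\xi^2/2+it\xi}}{i\xi}\,d\xi ,$$

because both sides have the same derivative and vanish at $-\infty$. The factor in parentheses is bounded. Use Item 2 of Lemma A.4 on a large fixed interval and Item 1 outside it. This shows that $U-H$ and $P(D)(U-H)$ tend to zero uniformly. Thus Equation (9) holds for $H$, up to an error $o(1)$.

Now take $t_0=-(1+\varepsilon)S$. Then $H(t_0+R)=\Phi(\varepsilon\sqrt S)\to1$. On the other hand,

$$P(D)H'(t)=\frac1{2\pi}\int P(z)e^{-Sz^2/2+itz}\,dz .$$

Move the contour to $\operatorname{Im}z=-\varepsilon$ and apply Lemma A.4 in the same way. Uniformly in $t$, we get

$$|P(D)H'(t)|\le\exp\big(\varepsilon t+(\varepsilon+\varepsilon^2/2+o(1))S\big).$$

Integrating over $t\le t_0$ gives $|P(D)H(t_0)|\le e^{(-\varepsilon^2/2+o(1))S}\to0$. The left side of Equation (9) at $t_0$ therefore tends to $1$, a contradiction. □

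**Remark A.5.** The constants and error terms in Sections A.1 and A.2 depend on the class only through the following data:

- the function $Y$ and the rate at which $\tau_j/Y(j)\to1$;
- an upper bound for each $M_j$;
- a positive lower bound for $\int u'-\gamma$ and an upper bound for $\|u'\|_1$;
- the rate at which $\int_{|t|>T}|u'|\to0$, which determines $a$.

The class may therefore vary with $k$, provided these data are uniform.

### A.3 Activations with complex singularities

For $y>0$, define

$$y_1=s_1y,\qquad y_{l+1}=s_{l+1}I(y_l),\qquad A(y)=I(y_L),$$

as long as the arguments of $I$ are below $\omega$. By Lemma B.2, every $G\in\mathcal F$ then satisfies $|\operatorname{Im}G|\le A(y)$ on the strip $|\operatorname{Im}z|\le y$. Taking Fourier coefficients of $\operatorname{Im}G$ on circles of radius $y$ gives

$$M_jy^j/j!\le2A(y).\tag{10}$$

*Proof of Theorem 4.3.* The number $\tau$ in Equation (2) is the supremum of those $y$ for which all $y_l<\omega$. Equation (10) therefore gives $\liminf\tau_j\ge\tau$.

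For each of the four activations, $g'$ is meromorphic on $\mathbb C$ and has a pole $\zeta$ with $\operatorname{Im}\zeta=\omega$. Let $l$ be the first index for which $y_l\to\omega$ as $y\uparrow\tau$. The earlier $y_i$ remain below $\omega$ for $y$ up to some $\tau'>\tau$.

Fix $y\in(\tau,\tau')$, so that $y_l>\omega$. Lemma B.2 provides a preactivation $Z$ of layer $l$, holomorphic on $|\operatorname{Im}z|<\tau'$, with $Z(iy)=\zeta$. The neuron $u=g\circ Z$ has derivative $g'(Z)Z'$. This derivative is meromorphic in $|z|<\tau'$ and has a pole at $iy$.

Let $r_0\in(0,y]$ be the least modulus of a pole of $u'$. Multiply $u'$ by a polynomial so that exactly one simple pole remains in $|z|\le r_0$. For all large $n$, the $n$th Taylor coefficient of the product has modulus at least $cr_0^{-n}$. It is also a fixed linear combination of boundedly many consecutive coefficients of $u'$. Hence

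$$|u^{(n)}(0)|\ge c\,(n-1)!\,y^{-n}$$

for a set of integers $n$ with bounded gaps.

If $l<L$, fix a real $b$ with $g'(b)\ne0$ and consider the neuron

$$t\mapsto g\big(b+\lambda s_{l+1}(u(t)-u(0))\big).$$

Its $n$th derivative at zero is a polynomial in $\lambda$ of degree at most $n$, with linear coefficient $g'(b)s_{l+1}u^{(n)}(0)$. By Markov's inequality, its modulus is at least $c|u^{(n)}(0)|/n^2$ for some $\lambda\in[-1,1]$.

Repeating this up to layer $L$ gives $\tau_n\le y+o(1)$ on a set with bounded gaps. Since $y$ can be arbitrarily close to $\tau$, Lemma B.3 gives $\tau_j\to\tau$. Now apply Corollary 4.2. □

### A.4 GELU

*Proof of Theorem 4.4.* Let $\phi=\Phi'$. We have $(g+\phi)'=\Phi$ and $|\Phi(x+iy)|\le1+\int_0^ye^{t^2/2}dt$. Thus $\operatorname{Im}(g+\phi)(x+iy)=o(e^{y^2/2})$ uniformly in $x$ as $y\to\infty$. Since $|\operatorname{Im}\phi(x+iy)|=\phi(x)e^{y^2/2}|\sin xy|$, it follows that

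$$I(y)\sim e^{y^2/2}/\sqrt{2\pi}.$$

In particular, $I(y+h/y)/I(y)\to e^h$ for each real $h$. Convexity of $I$ then gives $I'(y)\sim yI(y)$, where derivatives are taken from the right.

Put $N(y)=\prod_{l=1}^Ly_l^2$. This function is continuous and increases to infinity. We have $\log A\sim y_L^2/2$ and $\log N\sim2\log y_L\sim y_{L-1}^2$. Using $L\ge2$ and iterating the logarithm, we find

$$\log N=o(\log A),\qquad \log A=o(N),\qquad \log^{(L-1)}N\sim s_1^2y^2 .$$

Set $Y(t)=s_1^{-1}\sqrt{\log^{(L-1)}(t+c_0)}$, with $c_0$ large. This function is positive, increasing and concave on $[0,\infty)$, and it has the regularity required by Assumption 3.1. Also $y\sim Y(N(y))$. Choosing $N(y)=j$ in Equation (10) gives $\liminf\tau_j/Y(j)\ge1$.

For the reverse inequality, the chain rule gives

$$\frac{d\log A}{d\log y}\sim N,\qquad \frac{d\log N}{d\log y}=O\Big(\prod_{l<L}y_l^2\Big)=O\big((\log N)^{L-1}\big).$$

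Write $N=N(y)$ and $h=N^{-1/2}$. The second estimate shows that $N(ye^\theta)\sim N$ uniformly for $|\theta|\le h$. The first then gives

$$A(ye^{\pm h})=A(y)\exp\big(\pm(1+o(1))\sqrt N\big).$$

Fix $\alpha\in(0,1)$. Apply Equation (10) at $ye^h$ when $n>(1+\alpha)N$, and at $ye^{-h}$ when $n<(1-\alpha)N$. Summing the resulting bounds gives

$$\sum_{|n-N|>\alpha N}\frac{M_ny^n}{n!}\le CN\,A(y)\,e^{-(\alpha-o(1))\sqrt N}=o(A(y)).$$

All members of $\mathcal F$ are entire, so Lemma B.2 gives

$$A(y)=\sup_{G\in\mathcal F}|\operatorname{Im}G(iy)|\le\sum_{n\ge1}\frac{M_ny^n}{n!}.$$

For large $y$, some $n$ with $|n-N|\le\alpha N$ therefore satisfies $M_ny^n/n!\ge A(y)/(4N)\ge1$. This means $\tau_n\le y$.

Choose $y$ so that $N=j/(1+\alpha)$. Since $\alpha$ is arbitrary, Lemma B.3 gives $\tau_j\sim Y(j)$. Summing $Y(j)/j$ and applying Corollary 4.2 gives the stated formulas. □

### A.5 Deep tanh networks

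*Proof of Theorem 4.5.* We check the conditions of Remark A.5, with $Y\equiv1$, for the rescaled classes $\{G(\tau\,\cdot)\mid G\in\mathcal F\}$.

At $y=\tau$ we have $y_L=\pi/2$ and $y_l=\arctan(y_{l+1}/s)$. The value $y_{L-m}$ thus depends only on $m$, and it is at most $(\pi/2)s^{-m}$. Let $Z(y)$ denote $y_L$ as a function of $y$. Direct computation gives

$$s^L\tau=\frac\pi2\prod_{l<L}\frac{y_l}{\tan y_l},\qquad \tau Z'(\tau)=\frac\pi2\prod_{l<L}\frac{2y_l}{\sin2y_l}.$$

Both products converge to positive finite limits as $L\to\infty$. Hence $s^L\tau\downarrow c_s>0$ and $\tau Z'(\tau)\le C$, with constants depending only on $s$.

The function $Z$ is convex and $Z(0)=0$, so $A((1-\alpha)\tau)\le\tan((1-\alpha)\pi/2)$ for $\alpha\in(0,1)$. Equation (10) gives

$$M_j\tau^j/j!\le C_\alpha(1-\alpha)^{-j}\quad\text{uniformly in }L.$$

For a lower bound, let $\sigma(t)=\tanh(st)$ and let $u=\sigma^L\in\mathcal F$ be its $L$-fold iterate. The function $f(z)=-iu(iz)=\tan Z(z)$ maps the upper half-plane into itself, because $\tan$ does. It is real and holomorphic on $(-\tau,\tau)$, and it has a simple pole at $\tau$ with residue $-1/Z'(\tau)$. By Item 5 of Lemma B.1,

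$$\frac{M_n\tau^n}{n!}\ge\frac1{\tau Z'(\tau)}\ge c\qquad(n\ge3\text{ odd}).$$

Lemma B.3 now gives $\tau_j/\tau\to1$ uniformly in $L$.

It remains to check the steps $u(\tau\,\cdot)$. They are odd and increasing, with heights in $(2x_*,2]$. From $t(1-t^2/3)\le\tanh t\le t$ for $t\ge0$, we obtain

$$\sigma^n(s^{-n})\ge c_1:=\prod_{m\ge0}(1-s^{-2m}/3)>0\qquad(n\ge0).$$

If $L\ge m$ and $t\ge s^m/c_s$, then $\tau t\ge s^{m-L}$. Therefore

$$\sigma^m(c_1)\le u(\tau t)\le u(\infty)\le\sigma^m(\infty).$$

Both outer terms tend to $x_*$ as $m\to\infty$. For a given $m$, only finitely many depths $L<m$ remain. The tail integrals of the derivatives of these steps thus tend to zero uniformly in $L$.

Remark A.5 now gives the uniform limit for $R_k(\gamma)$. Since $R_k(\gamma)$ is nondecreasing in $k$ and $\tau\sim c_ss^{-L}$, the formula for the least order follows. □

## B Auxiliary results

The first lemma collects the textbook inequalities used above.

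**Lemma B.1.**

1. *(Markov, Chebyshev) Let $\deg P\le k$ and $|P|\le1$ on $[-\eta,\eta]$. Then $|P'|\le k^2/\eta$ on this interval, and $|P(\xi)|\le(2|\xi|/\eta)^k$ for real $|\xi|\ge\eta$.*
2. *(Bernstein) If $v$ is bounded with spectrum in $[\eta-\delta,\eta+\delta]$, then $\|(D-\eta)v\|_\infty\le\delta\|v\|_\infty$. Consequently,*
$$(|\eta|-\delta)\|v\|_\infty\le\|v'\|_\infty\le(|\eta|+\delta)\|v\|_\infty.$$
3. *(Kolmogorov) On $\mathbb R$, for $1<n\le j$ and $\theta=(n-1)/(j-1)$,*
$$\|G^{(n)}\|_\infty\le2\|G'\|_\infty^{1-\theta}\|G^{(j)}\|_\infty^\theta.$$
4. *(Poisson) Let $f$ be a polynomial, or be bounded and holomorphic on a closed half-plane. Inside the half-plane, $\log|f|$ is at most the Poisson integral of its boundary values.*
5. *(Nevanlinna) Let $f$ map the upper half-plane holomorphically into itself and continue holomorphically, with real values, across $(-\tau,\tau)$. There is a positive measure $\nu$ supported in $|t|\ge\tau$ such that $f^{(n)}(0)/n!=\int t^{-n-1}d\nu(t)$ for $n\ge2$. A simple real pole of $f$ with residue $-m$ is an atom of $\nu$ of mass $m$.*

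**Lemma B.2.** *For the activations of Section 4, the function $I$ is continuous, convex and strictly increasing. Consider networks with one input, and suppose $y_1,\dots,y_{l-1}<\omega$. Then:*

1. *every preactivation of layer $l$ is holomorphic on $|\operatorname{Im}z|\le y$, and its imaginary part there is at most $y_l$ in modulus;*
2. *every $\zeta$ with $|\operatorname{Im}\zeta|<y_l$ is the value at $iy$ of such a preactivation.*

*In particular, $\sup_{G\in\mathcal F}|\operatorname{Im}G(iy)|=A(y)$ if all $y_l<\omega$.*

*Proof.* The function $z\mapsto\sup_x|\operatorname{Im}g(x+z)|$ is continuous, since $g'$ is bounded on narrower strips. As a continuous supremum of subharmonic functions, it is subharmonic. It depends only on $\operatorname{Im}z$ and is even in that variable, so $I$ is convex and nondecreasing. Also $I(0)=0$, while $I(y)>0$ for $y>0$ because $g$ is not constant. Thus $I$ is strictly increasing.

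Item 1 follows by induction, since weights and biases are real. Item 2 is clear for $l=1$. For the induction step, let $|\operatorname{Im}\zeta|<s_{l+1}I(y_l)$. By continuity there is $\zeta'$ with $|\operatorname{Im}\zeta'|<y_l$ and $s_{l+1}|\operatorname{Im}g(\zeta')|>|\operatorname{Im}\zeta|$. One admissible weight and one bias then map $g(\zeta')$ to $\zeta$. □

**Lemma B.3.** *Let $Y$ have the regularity in Assumption 3.1, let all $M_j$ be finite, and suppose $\liminf\tau_j/Y(j)\ge1$. Suppose also that, for each $\alpha\in(0,1)$ and all large $j$, some $n\in[(1-\alpha)j,j]$ satisfies $\tau_n\le(1+\alpha)Y(j)$. Then $\tau_j\sim Y(j)$. The conclusion is uniform over classes for which the hypotheses are uniform and $M_1$ is bounded.*

*Proof.* Since $(n-1)/(j-1)\le n/j$, Kolmogorov's inequality gives

$$M_n\le2\max\{1,M_1\}\max\{1,M_j\}^{n/j}.$$

Moreover,

$$M_n^{1/n}\ge\frac n{e\tau_n}\ge\frac{1-\alpha}{1+\alpha}\cdot\frac j{eY(j)}\to\infty.$$

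Hence $M_j^{1/j}\ge(1-o(1))M_n^{1/n}$. Stirling's formula gives $\limsup\tau_j/Y(j)\le(1+\alpha)/(1-\alpha)$, and $\alpha$ is arbitrary. □

**Lemma B.4.** *For tanh and sigmoid, $\Gamma=\sup_{G\in\mathcal F}(\sup G-\inf G)>0$. For softplus, SiLU and GELU, $\Gamma=\infty$.*

*Proof.* In the first case, put $o_1=\sup g-\inf g$ and $o_l=\max_b\,[g(b+s_lo_{l-1})-g(b)]$. By induction, every neuron in layer $l$ has oscillation at most $o_l$. Hence every $G\in\mathcal F$ has oscillation at most $o_L$. A network of width one with weights $s_l$ and suitable biases is increasing and attains $o_L$.

In the second case, let $u$ have width one, weights $s_l$ and zero biases. Its derivative tends exponentially fast to $0$ at $-\infty$ and to $s_1\cdots s_L$ at $+\infty$. For $h>0$, the function $\frac12(u(\cdot+h)-u)$ therefore belongs to $\mathcal F$ and has an integrable derivative with integral $hs_1\cdots s_L/2$. Let $h\to\infty$. □
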